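# Certifiable Boolean Reasoning Is Trainable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic Boolean circuit draws each gate and each edge from a softmax, so every sample is a genuine circuit. Li, Kratsios, Ghoukasian and Zvigelsky proved that suitable parameters *exist* for every Boolean function. *Can gradient training find them?*

We prove that it can. Take a layered model with no prescribed gates or edges, initialize its logits as independent Gaussians, and run noisy stochastic gradient descent with weight decay on the error of the sampled circuit. For **every** labelling of **any** $m$ points of $\{0,1\}^B$, a model of size polynomial in $m$ and $B$ concentrates, after polynomially many steps, on one circuit with zero training error. In particular, every Boolean function is learned exactly in time polynomial in the length of its truth table.

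The same training rule generalizes. It agnostically learns $O(\log B)$-juntas and decision trees of logarithmic depth under every distribution, with polynomial model size, polynomially many examples and $B^{O(\log B)}$ steps. The proof shows that a deep random circuit can make room for one more correction at almost no cost in entropy, and that the noise in training finds this room.

## 1 Introduction

A network of logic gates has the attractive property that the trained object is a circuit, which can be inspected and executed exactly. Such networks were trained by simulated annealing as early as Patarnello and Carnevali (1987). They are now trained by gradient methods, with a softmax over the gates (Petersen et al., 2022) and also over the edges (Mommen et al., 2026). Li et al. (2026) formalized the resulting distribution over circuits as the *Stochastic Boolean Circuit* (SBC). They proved that it can represent every Boolean function, and that polynomial size suffices for $O(\log B)$-juntas.

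The evidence that these models can be *trained* is experimental, and the usual theory does not transfer. Convergence theorems for wide networks (Allen-Zhu et al., 2019) linearize around the initialization, while a circuit has a single output bit and no linear layer to average small changes. Emulation theorems (Abbe and Sandon, 2020; Abbe et al., 2021) write a learning algorithm into the initial network. Even when the training loss is small, accuracy can be lost on decoding to a discrete circuit (Gerlach, 2026). One therefore wants to know:

> Does gradient training of an unstructured, randomly initialized Boolean circuit find a correct circuit in polynomial time?

We ask for a training rule with four properties.

1. **No built-in structure.** Every gate and edge is trained, starting from i.i.d. logits.
2. **Universality.** Every consistent training set is fitted exactly in polynomial time.
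3. **Generalization.** Simple targets are learned from few examples.
4. **Faithful decoding.** The trained model samples its argmax circuit with high probability.

### 1.1 Contribution

We show that noisy stochastic gradient descent with weight decay has all four properties. Theorem 1 gives exact fitting with no assumption on the labels or on the geometry of the inputs. Theorem 2 gives distribution-free agnostic learning of functions that are constant on the cells of a simple partition. These are trained counterparts of the two representation theorems of Li et al. (2026). To our knowledge they are the first guarantees of this kind for gradient training of logic gate networks.

The main obstacle is that correcting an error uses up the top gate of the circuit. After many corrections the upper layers could be full, so that no change of a single gate or edge helps. We show that an idle layer can be moved to the top by changes which preserve the computed function and nearly preserve the uniform measure on circuits. We then show that noisy gradient descent exploits such paths in polynomial time, without having to mix.

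Our polynomials have very large degree. The proof needs injected noise and a sharp softmax. The loss is the expected error of the sampled circuit, and the theorems do not cover the deterministic relaxation used in the experiments of Li et al. (2026).

### 1.2 Organization of Paper

Section 2 introduces the terminology for circuits. Section 3 defines the model and the training rule, and states the three propositions behind the analysis. Section 4 states the main results. Appendices A–D contain the proofs, and Appendix E discusses further related work.

## 2 Preliminaries

### 2.1 Setting and Notation

Throughout, $B\ge2$, logarithms are natural, and $O(\cdot)$ hides absolute constants. We write $\operatorname{SM}$ for the softmax and $\gamma$ for the standard Gaussian measure. Given examples $(x_i,y_i)_{i=1}^m$ in $\{0,1\}^B\times\{0,1\}$, the training error of $f$ is
$$L(f)=\tfrac1m\,\#\{i: f(x_i)\ne y_i\}.$$
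Running time counts real arithmetic operations and random draws.

### 2.2 Layered Boolean Circuits

In a *layered circuit*, each node of layer 1 holds one of the $2B$ literals. Each later node holds one of the 16 binary gates and two pointers to its *inputs* in the preceding layer. The last layer consists of one node, the output. Each of these choices is a *slot*, and the values of a node's slots form its *content*. A *move* changes at most one slot.

Let $\Omega$ be the set of layered circuits of depth $\Delta$ with $\Upsilon$ nodes in every layer except the last. Let $\pi$ be the uniform measure on $\Omega$, and let $N\le3\Upsilon\Delta$ be the number of slots. A circuit $\omega$ computes the function $f_\omega$, and $L(\omega)=L(f_\omega)$.

**Constant propagation.** Each node has a *status* in $\{0,1,*\}$. Nodes of layer 1 have status $*$. A later node has status $c\in\{0,1\}$ if its gate equals $c$ on every argument pair compatible with the statuses of its inputs, each $*$ being read as an independent free bit. Otherwise its status is $*$. Nodes of status $*$ are *active*. The others are *frozen* and compute their status. We write $\alpha_\ell$ for the fraction of active nodes in layer $\ell$, and $F_\ell=(1-\alpha_\ell)\Upsilon$.

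An active node above layer 1 is a *junction* if both pointers lead to active nodes. Otherwise it is a *wire*, with an active *source* and a frozen *side input*. A wire computes its source plus a fixed bit modulo 2, called its *sign*. For a given active source in layer $\ell$ and a given sign,
$$\text{there are exactly }8F_\ell\text{ wire contents:}\tag{1}$$
two orders of the pointers, $F_\ell$ side inputs and four gates.

If the output is active, the *skeleton* consists of the nodes reachable from it along pointers to active nodes, including the output itself. Otherwise the skeleton is empty. Its part in layer $\ell$ is $V_\ell$. A *sink* is a node to which no pointer leads.

## 3 The Stochastic Boolean Circuit Model and Its Training

### 3.1 The Model

Each slot $j$ has a vector $\theta_j$ of logits, one for each of its values. Given a sharpness $\eta>0$, the SBC and its loss are
$$P_\theta(\omega)=\prod_j\operatorname{SM}(\eta\theta_j)_{\omega_j},\qquad \mathcal L(\theta)=\mathbb E_{\omega\sim P_\theta}L(\omega).$$
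This is the model of Li et al. (2026), with layer 1 as its bit-lifting channel, except that both edges of a node use a plain softmax. Their coupling between the two edges is also disabled in their best reported configuration.

### 3.2 The Training Rule

Draw $\theta^{0}\sim\gamma$. At step $n$, draw one circuit $\omega\sim P_{\theta^n}$, one uniform index $i$ and a vector $\xi\sim\gamma$, and set
$$\theta^{n+1}=(1-s)\theta^n-s\beta\,\mathbf 1[f_\omega(x_i)\ne y_i]\,\nabla\log P_{\theta^n}(\omega)+\sqrt{2s}\,\xi.\tag{2}$$
This is stochastic gradient Langevin dynamics (Welling and Teh, 2011) with the usual unbiased score-function estimate of $\nabla\mathcal L$ (Williams, 1992). After $T$ steps, the *decoded circuit* $\hat\omega$ takes the largest logit in each slot.

We assume throughout that $\Delta$ exceeds a large absolute constant and that, for an integer $p\ge20$,
$$(B\Delta)^{50}\le\Upsilon\le e^{\sqrt\Delta},\qquad\beta=\tfrac12\sqrt\Delta,\qquad\eta=\Upsilon^{p},\qquad s=\eta^{-11},\qquad T=\eta^{12}.\tag{3}$$
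Training then takes time $\Upsilon^{O(p)}$.

### 3.3 Explaining Why Training Succeeds

Training avoids a set of circuits if one can leave the set downhill along paths that do not crowd through any one circuit.

**Definition (Escape).** An $(A,\varepsilon,\tau)$-*escape* from $I\subseteq\Omega$ is a random sequence of circuits $\omega_0,\dots,\omega_R$, joined by moves, with $\omega_0\sim\pi$ and fixed length $1\le R\le A$. It comes with two events, *success* and *exception*, such that:

- **(E1)** On success, $L(\omega_i)=L(\omega_0)$ for $i<R$, and $L(\omega_R)\le L(\omega_0)-\varepsilon$.
- **(E2)** $\mathbb P(\text{success},\ \omega_i=\omega)\le A\pi(\omega)$ for all $i$ and $\omega$.
- **(E3)** $\mathbb P(\text{exception})\le\tau$, and $\mathbb P(\text{success or exception}\mid\omega_0=\omega)\ge\frac12$ for all $\omega\in I$.

**Proposition 1 (Training Avoids Escapable Sets).** *Fix the training set.*

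*(a) If $I$ has an $(A,\varepsilon,\tau)$-escape, then $\hat\omega\notin I$ and $P_{\theta^T}(\hat\omega)\ge1-1/\eta$, except with probability at most*
$$A^2\Upsilon^8\big(e^{-\beta\varepsilon}+e^\beta\tau+\eta^{-1/2}\big).$$

*(b) For every $J\subseteq\Omega$, $\ \mathbb P(\hat\omega\in J)\le e^\beta\pi(J)+\eta^{-1/2}$.*

The factor $e^\beta$ forces $\tau$ to be exponentially small, so it is not enough to understand the circuits seen at initialization. The next proposition supplies corrections with the required probability. A node *isolates* $x_i$ if its value at $x_i$ differs from its value at every other training input.

**Proposition 2 (Deep Random Circuits Isolate Every Example).** *Suppose the $m\ge2$ training inputs are distinct and $\Delta>2Bm^{111}$. With $\pi$-probability at least $1-e^{-\sqrt\Delta}$, every $x_i$ is isolated by some node of layer $\Delta-1$.*

The last proposition supplies the room to apply a correction.

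**Proposition 3 (There Is Room for One More Gate).** *There is an absolute constant $C$ with the following properties.*

*(a) Let $1\le k<\Delta-1$. Let $I$ be the set of $\omega$ such that $L(g(f_\omega,\psi))\le L(\omega)-\varepsilon$ for some gate $g$ and some layered circuit $\psi$ with at most $k$ nodes. Then $I$ has an $(\Upsilon^{Ck},\varepsilon,\Upsilon^{Ck}e^{-\sqrt\Delta})$-escape.*

*(b) Under the hypotheses of Proposition 2, the set $\{\omega:L(\omega)>0\}$ has an $(\Upsilon^{C},1/m,\Upsilon^{C}e^{-\sqrt\Delta})$-escape.*

## 4 Main Results

**Theorem 1 (Universal Training in Polynomial Time).** *There is an absolute constant $C$ such that the following holds. Let $x_1,\dots,x_m\in\{0,1\}^B$ be distinct, with $m\ge2$, let their labels be arbitrary, and let $0<\delta<1$. Run (2) with the parameters (3), where*
$$\Delta\ge(mB/\delta)^C,\qquad(B\Delta)^{50}\le\Upsilon\le\exp(\Delta^{1/4}),\qquad p\ge C.$$
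*With probability at least $1-\delta$, the decoded circuit has zero training error and*
$$P_{\theta^T}\big(f_\omega(x_i)=y_i\ \text{ for all }i\big)\ \ge\ P_{\theta^T}(\hat\omega)\ \ge\ 1-\delta.$$
*For the smallest permitted $\Delta,\Upsilon,p$, the model size and the running time are polynomial in $m$, $B$ and $1/\delta$.*

Training on a full truth table gives the universality inequality of Li et al. (2026) for *trained* parameters, in time $(2^B/\delta)^{O(1)}$. The theorem also covers sparse training sets, and its bounds remain polynomial when $m$ is far smaller than $2^B$.

### 4.1 Efficient Reasoning

Exact fitting is compatible with memorization. We now show that the same rule generalizes when there is enough data.

Let $\mathcal H_{K,k}$ consist of the Boolean functions that are constant on each cell of some partition of $\{0,1\}^B$ into at most $K$ cells, where each cell's indicator has a layered circuit with at most $k$ nodes. The partition is unknown to the learner. For a distribution $\mathcal D$ on labelled examples, let $\operatorname{err}(f)=\mathbb P_{(x,y)\sim\mathcal D}(f(x)\ne y)$.

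**Theorem 2 (Agnostic Learning).** *There is an absolute integer constant $C$ such that the following holds. Let $K,k\ge1$ and $0<\varepsilon,\delta<1$, and put*
$$\Upsilon=\Big\lceil\frac{KkB}{\varepsilon\delta}\Big\rceil^{C},\qquad\beta=\Big\lceil\frac{CKk\log\Upsilon}{\varepsilon}\Big\rceil,\qquad\Delta=4\beta^2,\qquad p=Ck.$$
*Run (2) on $m\ge C\beta/\varepsilon^2$ independent examples from any $\mathcal D$. With probability at least $1-\delta$,*
$$\operatorname{err}(f_{\hat\omega})\le\min_{f\in\mathcal H_{K,k}}\operatorname{err}(f)+\varepsilon\qquad\text{and}\qquad P_{\theta^T}(\hat\omega)\ge1-\delta.$$

The running time is $\Upsilon^{O(k)}$. It is polynomial in the number of cells, and its exponent depends only on the complexity of one cell. Every $S$-junta and every decision tree of depth $S\ge1$ belongs to $\mathcal H_{2^S,4S}$, because a conjunction of at most $S$ literals has a layered circuit with fewer than $4S$ nodes. This gives the following.

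**Corollary (Training on $O(\log B)$-Juntas).** *Fix $\varepsilon$ and $\delta$, and let $1\le S=O(\log B)$. Rule (2) agnostically learns $S$-juntas and depth-$S$ decision trees under every distribution. It uses a model of size $B^{O(1)}$, $O(2^SS\log B)$ examples and time $B^{O(S)}$.*

For comparison, statistical query algorithms need $B^{\Omega(S)}$ queries or tolerance $B^{-\Omega(S)}$ for this class (Blum et al., 1994).

## 5 Conclusion

Noisy gradient descent turns a random stochastic Boolean circuit into a correct deterministic one. It does so in polynomial time on every consistent training set, and it generalizes on juntas and shallow decision trees. Depth plays two roles in the proof: it produces nodes that isolate examples, and it makes carrying a signal through one more layer nearly free.

### Future work

It would be valuable to reduce the exponents and to remove the injected noise. Another question is whether Theorem 1 holds for the deterministic relaxation. There the cancellation used for XOR gates in Lemma 3 is unavailable.

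## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. 214, 2000.
- A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. JRSS B 79, 2017.
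- D.-C. Dang, R. Kalkreuth, A. Opris. Runtime analysis of Cartesian genetic programming in evolving Boolean functions. arXiv:2606.15923, 2026.
- A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. COLT, 2023.
- B. Derrida, Y. Pomeau. Random networks of automata: a simple annealed approximation. Europhys. Lett. 1, 1986.
- B. Doerr, A. Lissovoi, P. Oliveto. (1+1) genetic programming with functionally complete instruction sets can evolve Boolean conjunctions and disjunctions with arbitrarily small error. arXiv:2303.07455, 2023.
- H. Flyvbjerg. An order parameter for networks of automata. J. Phys. A 21, 1988.
- T. Gerlach. Task-aware discretization of differentiable logic gate networks. arXiv:2609.33747, 2026.
- I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. FAccT, 2022.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.
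- M. Jerrum, A. Sinclair. Approximating the permanent. SIAM J. Comput. 18, 1989.
- W. Li, A. Kratsios, H. Ghoukasian, D. Zvigelsky. Certifiable Boolean reasoning is universal. arXiv:2602.05120, 2026.
- V. Liskevich, M. Perelmuter. Analyticity of submarkovian semigroups. Proc. AMS 123, 1995.
- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. FOCS, 2024.
- E. Malach, S. Shalev-Shwartz. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.
- W. Mommen, L. Keuninckx, M. Hartmann, W. Van Leekwijck, P. Wambacq. Fully trainable deep differentiable logic gate networks and lookup table networks. arXiv:2607.09399, 2026.
- S. Patarnello, P. Carnevali. Learning networks of neurons with Boolean logic. Europhys. Lett. 4, 1987.
- F. Petersen, C. Borgelt, H. Kuehne, O. Deussen. Deep differentiable logic gate networks. NeurIPS, 2022.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
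- M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. COLT, 2017.
- E. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton, 1970.
- C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- V. Vassilev, J. Miller. The advantages of landscape neutrality in digital circuit evolution. ICES, 2000.
- M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning 8, 1992.

## Appendix A. The Structure of Deep Random Circuits

### A.1 Regular Circuits

The *shadow* of a node $w$ consists of $w$ and every node whose status changes when the status of $w$ is forced to one of its two other values and the higher layers are recomputed.

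List the skeleton from the top down, and by index within each layer. A listed node is a *defect* if it is a junction, or a wire whose source is an input of an earlier listed node. A layer is a *gap* if its skeleton nodes are wires with pairwise distinct sources, that is, if it has no defect.

Put $h=\lceil\sqrt\Delta\rceil$ and $D=\Delta^{21}$. A circuit is *regular* if:

- **(R1)** $1/\ell\le\alpha_\ell\le10/(\ell+9)$ for all $\ell<\Delta$.
- **(R2)** Each layer $2\le\ell<\Delta$ has at least four sinks and at least $\Upsilon/32$ nodes of each frozen status.
- **(R3)** Each layer has at most $D$ skeleton nodes, and at most $2D$ nodes of any one shadow.
- **(R4)** The top $h$ layers contain fewer than $h$ defects.

**Lemma 1.** *The irregular circuits have $\pi$-measure at most $e^{-\sqrt\Delta}$.*

**Proof.** Given layers $1,\dots,\ell$, the nodes of layer $\ell+1$ are independent.

**(R1).** A node with one active pointer is active with probability $1/2$, and a node with two is active with probability $14/16$. So $\alpha_{\ell+1}$ has conditional mean $\alpha_\ell-\alpha_\ell^2/8$. By Hoeffding's inequality, all deviations from these means are at most $\Delta^{-2}$, except with probability $2\Delta e^{-2\Upsilon/\Delta^4}$.

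The map $a\mapsto a-a^2/8$ is increasing on $[0,1]$, and $\alpha_1=1$. From $\ell$ to $\ell+1$, the upper bound $b=10/(\ell+9)$ drops by at most $b^2/10\le b^2/8-\Delta^{-2}$. The lower bound drops by at least $1/(2\ell^2)\ge1/(8\ell^2)+\Delta^{-2}$. Both bounds follow by induction.

**(R2).** Each constant gate has probability $1/16$. The number of sinks in a layer has mean at least $\Upsilon(1-1/\Upsilon)^{2\Upsilon}\ge\Upsilon/16$, and each pointer affects it by at most one. The inequalities of Hoeffding and McDiarmid bound the failure probability by $\Delta e^{-\Omega(\Upsilon)}$.

**Shadows.** Fix $w$ and a forced status. Let $Z_\ell$ count the changed statuses in layer $\ell$. If a node has one changed input and one unchanged frozen input, then with probability $1/2$ the frozen input determines its value. Hence, while $Z_\ell\le D$ and $\alpha_\ell\le10/\ell$, the variable $Z_{\ell+1}$ is conditionally binomial with mean at most
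$$Z_\ell\,(1+\alpha_\ell+Z_\ell/\Upsilon)\le Z_\ell\,(1+11/\ell).$$
For $\lambda=(\ell+1)^{-12}$ we have $(e^\lambda-1)(1+11/\ell)\le\lambda(1+1/\ell)^{12}=\ell^{-12}$. Thus $\exp(Z_\ell/\ell^{12})$, stopped when either condition fails, is a supermartingale. In the layer of $w$ it is at most $e$.

The probability that (R1) holds and some $Z_\ell$ exceeds $D$ is therefore at most $e^{1-\Delta}$. There are at most $3\Upsilon\Delta$ choices of node and status.

**Skeleton.** Condition on all statuses, and suppose they satisfy (R1). This constrains each content separately, so the contents remain independent. An active node of layer $\ell+1$ is a junction with probability $7\alpha_\ell/(8-\alpha_\ell)\le\alpha_\ell$. If it is a wire, its source is uniform among the active nodes of layer $\ell$.

The size $|V_\ell|$ is at most $|V_{\ell+1}|$ plus the number of junctions in $V_{\ell+1}$. For $0\le\lambda\le1$ this gives
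$$\mathbb E\big[e^{\lambda|V_\ell|}\,\big|\,V_{\ell+1}\big]\le e^{\lambda(1+20/\ell)|V_{\ell+1}|}.$$
By downward induction, $\mathbb E\exp\big((\ell/\Delta)^{20}|V_\ell|\big)\le e$. Hence $\mathbb P(|V_\ell|>D)\le e^{1-\Delta}$.

**(R4).** Keep the same conditioning, and reveal the skeleton in the order of its list. Until the $h$-th defect, every layer reached has at most $h$ skeleton nodes. So if (R4) fails, there are $h$ defects among the first $h^2$ listed nodes of the top $h$ layers. Each such node is a defect with conditional probability at most $20/\Delta+2h^2\Delta/\Upsilon\le21/\Delta$. The failure probability is at most $\binom{h^2}{h}(21/\Delta)^h\le e^{-2h}$.

By (3), the sum of all these bounds is at most $e^{-\sqrt\Delta}$. ∎

### A.2 Proof of Proposition 2

Let $X$ be the set of training inputs, and call the restriction of a node's function to $X$ its *trace*. For a set $\mathcal P$ of nonconstant traces closed under negation, let $r_\ell(\mathcal P)$ be the fraction of nodes of layer $\ell$ with trace in $\mathcal P$. All such nodes are active.

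We use at most $\Delta$ sets $\mathcal P$, determined by $X$. Assume (R1). Assume also that each $r_\ell(\mathcal P)$ is at least $1-1/\Delta$ times its conditional mean given the lower layers, whenever that mean is at least $\Delta^{-30}$. By the proof of Lemma 1 and Chernoff's bound, these assumptions fail with probability less than $e^{-\sqrt\Delta}$.

**Step 1: Separating pairs.** For distinct $x,y\in X$, let $d_\ell$ be the fraction of nodes of layer $\ell$ that separate $x$ from $y$. The mean of $d_1$ is at least $1/B$, and $d_{\ell+1}$ has conditional mean $d_\ell-d_\ell^2/2$. Inductively,
$$1/d_{\ell+1}\le(1-1/\Delta)^{-1}(1/d_\ell+1),$$
so $1/d_\ell\le4(B+\ell)$. Thus $d_\ell\ge1/(8\ell)$ for $B\le\ell<\Delta$.

Fix $x$ and a nonempty $Y\subseteq X\setminus\{x\}$. A uniform node of such a layer separates from $x$ an expected fraction at least $1/(8\ell)$ of $Y$. This fraction is zero unless the node is active, which has probability at most $10/\ell$. So with probability at least
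$$\frac1{8\ell}-\frac{10}{160\,\ell}=\frac1{16\ell},\tag{4}$$
the node is active and separates at least $|Y|/160$ points of $Y$ from $x$. By (R1), this also holds when $Y$ is empty.

**Step 2: Accumulating separations.** Let $\mathcal P_i$ consist of the nonconstant traces that agree with their value at $x$ on at most $(m-1)(159/160)^i$ other points. A node of layer $\ell+1$ has its trace in $\mathcal P_{i+1}$ in each of three disjoint cases.

- It is a wire whose source has trace in $\mathcal P_{i+1}$. This has probability $(1-\alpha_\ell)\,r_\ell(\mathcal P_{i+1})$.
- Its left input has trace in $\mathcal P_{i+1}$, its right input is active, and its gate copies or negates the left input. This has probability $\alpha_\ell\, r_\ell(\mathcal P_{i+1})/8$.
- Its left input has trace in $\mathcal P_i$, with agreement set $Y$, and its right input is as in (4). Its gate is the indicator of the pair of input values at $x$, or the negation of that indicator. This has probability at least $r_\ell(\mathcal P_i)/(128\ell)$.

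By (R1), $1-7\alpha_\ell/8\ge\ell/(\ell+9)\ge(\ell/(\ell+1))^9$. Also $1-1/\Delta\ge\ell/(\ell+1)$. Writing $z^i_\ell=\ell^{10}r_\ell(\mathcal P_i)$, we obtain
$$z^{i+1}_{\ell+1}\ge z^{i+1}_\ell+\frac{z^i_\ell}{256\,\ell}\tag{5}$$
whenever $B\le\ell<\Delta-1$ and $r_\ell(\mathcal P_i)/(128\ell)\ge\Delta^{-30}$.

**Step 3: Conclusion.** Let $M=\lceil160\log m\rceil$, so that $2^MB\le2Bm^{111}<\Delta$. We claim that $z^i_\ell\ge2^{-9i-3}$ for $i\le M$ and $2^iB\le\ell<\Delta$.

Step 1 gives the case $i=0$. Given the claim for $i$, the proviso in (5) holds for $\ell\ge2^iB$, because $2^{9M}\le\Delta^9$. Summing (5) over $2^iB\le\ell<2^{i+1}B$ gives the claim for $i+1$ at layer $2^{i+1}B$, and (5) preserves it in higher layers.

Hence layer $\Delta-1$ contains a trace in $\mathcal P_M$. Such a trace isolates $x$, since $(m-1)(159/160)^M<1$. ∎

## Appendix B. Making Room

### B.1 Bookkeeping

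The escape is generated by a procedure whose *state* is the current circuit together with some *marks*, which record nodes, layers or bits. Each operation depends only on the state, the clock and fresh randomness. Operations are padded with idle moves to fixed lengths.

The procedure halts with an *exception* as soon as it reaches an irregular circuit. It also halts by *accident* in situations specified below.

The *height* at a given time is $|\Omega|$ times the largest probability of arriving at any one state. It equals 1 initially. We control it by one rule.

> **(H)** If every state has at most $n_1$ possible predecessors under an operation, and each leads to it with probability at most $1/n_2$, then the height is multiplied by at most $n_1/n_2$.

Whenever the procedure splits into cases, the case can be read from the resulting state. So (H) may be applied to each case separately.

### B.2 Two Elementary Operations

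To *rewrite* a node $w$ below the output and outside the skeleton, do the following.

1. For each skeleton wire, from the bottom up, redraw its side input uniformly among the nodes of that layer with the same status.
2. If a side input of a skeleton wire now lies in the shadow of $w$, halt by accident.
3. Otherwise write the new content of $w$, one slot at a time.

**Lemma 2 (Rewriting).** *Suppose the output is active or has a constant gate. Every move of a rewrite preserves $f_\omega$, the skeleton and the functions of the skeleton nodes. Step 1 does not increase the height. From any state, an accident has probability at most $64\Delta D^2/\Upsilon$.*

**Proof.** Step 1 changes no status and no function, and each redraw satisfies (H) with $n_1=n_2$.

In step 3 all side inputs of skeleton wires keep their statuses, and hence their constant values. Every input of a skeleton node is a skeleton node or such a side input. The first claim follows by induction over the layers.

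The part of the shadow in layer $\ell$ depends only on layers $1,\dots,\ell$. It is therefore independent of the redraws in layer $\ell+1$. It has at most $2D$ nodes unless an exception occurs. By (R2), each of the at most $\Delta D$ redraws causes an accident with probability at most $2D/(\Upsilon/32)$. ∎

In the next lemma, a node and the function it computes share a symbol.

**Lemma 3 (Switching).** *In a regular circuit, let $v$ be an active node of layer $\ell+1\ge4$ whose active inputs are wires. Let $w$ be an active node of layer $\ell$ computing $v$ or $\neg v$. Then $v$ can be given any wire content with source $w$ that computes $v$, by $O(1)$ moves which all preserve $f_\omega$. At most three other nodes are touched, and they are restored at the end.*

**Proof.** First suppose that some input of $v$ computes $v$ or $\neg v$. Change the gate of $v$ to the suitably signed projection onto that input. The other pointer is now free. Move it to $w$, project onto it with the correct sign, and move the first pointer to $w$ as well. Finally, project onto the pointer that leads to $w$ in the desired content, set the other pointer, and set the gate. Each move preserves the function $v$.

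It remains to reduce to this case when $v$ is a junction whose gate depends on both arguments. Let its inputs be $a,b$, with sources $a',b'$. By (R2), choose sinks $z_1,z_2$ in layer $\ell$ other than the two desired inputs of $v$, and a sink $z_0$ in layer $\ell-1$. Changing a sink affects no other node.

*The gate is of AND type,* so $v=((a\oplus c_1)\wedge(b\oplus c_2))\oplus c_3$. Copy the content of $w$ into $z_1$, negating its gate if needed, so that $z_1$ computes $v\oplus c_3\oplus c_1$. Replacing the input $a$ by $z_1$ preserves $v$ and gives the first case.

*The gate is XOR or XNOR.* Give $z_0$ the constant gate $0$. Make $z_1$ compute $a\oplus z_0$ from $a'$ and $z_0$, and make $z_2$ compute $b\oplus z_0$ from $b'$ and $z_0$. Redirect the pointers of $v$ to $z_1$ and $z_2$. Now copy the content of $b'$ into $z_0$. Whatever $z_0$ computes during these moves, it cancels in $v$. Afterwards $z_2$ is constant, so $z_1$ computes $v$ or $\neg v$. This is the first case.

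Once $v$ has its new content, the auxiliary nodes feed only one another, and we restore them. ∎

### B.3 Raising a Gap

**Lemma 4.** *Suppose layer $\ell$ is a gap, $\Delta/2<\ell<\Delta$ and $|V_{\ell+1}|\le h$. There is a sequence of operations, with at most $3h$ rewrites and $h$ uniform draws of a node, which either halts or makes layer $\ell+1$ a gap. Every move preserves $f_\omega$. At the end $V_{\ell+1},\dots,V_\Delta$ are unchanged, and the height has grown by a factor of at most $(1-20/\Delta)^{-2h}$.*

**Proof.** Let $v_1,\dots,v_r$ be the nodes of $V_{\ell+1}$ in index order. We treat them in turn. Before round $i$ we maintain two conditions:

- The nodes $v_1,\dots,v_{i-1}$ are wires with distinct sources, and these sources are not inputs of $v_i,\dots,v_r$.
- The active inputs of $v_i,\dots,v_r$ are wires, and distinct ones have distinct sources.

These hold for $i=1$. For $i=r+1$ they say that layer $\ell+1$ is a gap.

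Put $F=(1-20/\Delta)\Upsilon$, which bounds $F_{\ell-1}$ and $F_\ell$ from below by (R1). Round $i$, with $v=v_i$, has four steps.

**Step 1: Choose a position.** Draw and mark a uniform node $w$ of layer $\ell$ and a uniform bit $\sigma$. Halt by accident if $w\in V_\ell$. The height is multiplied by $1/(2\Upsilon)$.

**Step 2: Compute $v$ one layer lower.** Rewrite $w$ to compute $v\oplus\sigma$, as follows.

If $v$ is a junction, point $w$ to the sources of the two inputs of $v$, in the same order. Give $w$ the gate of $v$, with $\sigma$ and the signs of those inputs absorbed. Only the old content of $w$ is forgotten, so the height factor is $16\Upsilon^2$.

If $v$ is a wire with source $a$, give $w$ a uniform wire content with the same source as $a$ and the required sign. By (1), the factor is at most $16\Upsilon^2/(8F)$.

In both cases, $w$ is a junction exactly when $v$ is.

**Step 3: Switch.** By Lemma 3, give $v$ a uniform wire content with source $w$ and sign $\sigma$. Erase the marks $w,\sigma$. Mark the former active inputs of $v$ that have now left the skeleton, in the order of their sources.

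We count predecessors. The new content of $v$ reveals $w$ and $\sigma$. The node $w$ reveals whether $v$ was a junction, and the sources of its former active inputs. Each such input is the unique node with that source among the marked nodes and the active inputs of $v_{i+1},\dots,v_r$. Its sign is still visible.

So the old content of $v$ is determined if it was a junction. If it was a wire, its source and sign are determined, which leaves at most $8\Upsilon$ possibilities. The height factors are at most $1/(8F)$ and $8\Upsilon/(8F)$, respectively.

**Step 4: Release.** Rewrite each marked former input in turn with a uniform content, and erase its mark.

The sources of these nodes can be read from the resulting circuit. They are the active inputs of $w$ that are not sources of active inputs of $v_{i+1},\dots,v_r$. A predecessor is therefore specified by a position, with $\Upsilon$ choices, and a wire content with known source, with at most $16\Upsilon$ choices. The new content has probability $1/(16\Upsilon^2)$. The height does not increase.

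The two conditions now hold for $i+1$, because $w$ was outside $V_\ell$. The product of the factors is at most $\Upsilon/F$ for a junction and $(\Upsilon/F)^2$ for a wire. There are at most $h$ rounds. ∎

### B.4 Proof of Proposition 3

Halt at once if $\omega_0$ is outside the set under consideration.

In part (a), choose $g$ and $\psi$ as functions of $f_{\omega_0}$. This function is preserved until the last move, so the choice needs no mark. If the output of $\psi$ is frozen, replace $\psi$ by a literal and $g$ by a gate that ignores it. By adding a projection if necessary, assume that $\psi$ has an active output, depth at least two, and at most $k+1<\Delta$ nodes.

**Phase 1: Free the output.** If the output is frozen, change its gate to the corresponding constant gate. This multiplies the height by at most 16.

Otherwise, by (R4), one of the top $h$ layers is a gap, and each of these layers has at most $h$ skeleton nodes. Mark the highest such gap. Apply Lemma 4 for $\ell=\Delta-h+1,\dots,\Delta-1$, idling while $\ell$ is below the marked layer. The output is now a wire, and the height is at most $(1-20/\Delta)^{-2h^2}=O(1)$.

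**Phase 2: Obtain the correction.** In part (b), choose a node of layer $\Delta-1$ that isolates the first misclassified example. Halt with an exception if there is none.

In part (a), copy $\psi$ into the lowest layers, from the bottom up. For each of its nodes, draw and mark a uniform position in the appropriate layer. Halt by accident if the position is in the skeleton or already marked, and otherwise rewrite it. Then erase these marks, except the one on the output of $\psi$. The height grows by $\Upsilon^{O(k)}$.

Next, carry this node upward. If the marked node $w$ lies in layer $\ell<\Delta-1$, draw and mark a uniform node of layer $\ell+1$, halting by accident if it is in the skeleton. Rewrite it with a uniform wire content with source $w$ and either sign. Erase the mark on $w$, which can be read from the new content. By (1) and (R1), the height factor is at most
$$\frac1\Upsilon\cdot\frac{16\Upsilon^2}{16F_\ell}\le\frac{\ell+9}{\ell-1}\le\Big(\frac{\ell}{\ell-1}\Big)^{10}.$$
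The product over $\ell\ge2$ is at most $\Delta^{10}$. A node of layer $\Delta-1$ now computes $\psi$ or $\neg\psi$.

**Phase 3: Apply it.** If the output is a wire, change its gate to the signed projection onto its source. In either case, the output now has a pointer on which its gate does not depend. Move that pointer to the node from Phase 2.

A final change of gate produces $g(f_{\omega_0},\psi)$ in part (a). In part (b), it flips the prediction at the isolated example and at no other training input. Call the procedure a *success* if it never halts. Then (E1) holds.

**Counting.** There are at most $10\Delta$ rewrites and at most $10\Delta$ draws of a position, so $R\le\Upsilon$. By Lemma 2 and (R3), from any starting circuit an accident has probability at most
$$10\Delta\cdot\frac{64\Delta D^2+D+\Delta}{\Upsilon}\le\frac12.$$

Take $k=1$ in part (b). After each operation above, and after each redraw, the height is $\Upsilon^{O(k)}$ and there are $\Upsilon^{O(k)}$ possible lists of marks. Every other circuit on the path differs in at most four nodes from the circuit at the preceding such time. So at every time, the probability of arriving at a given $\omega$ is at most $\Upsilon^{O(k)}\pi(\omega)$. This proves (E2).

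Summing this bound over all times and over the circuits that cause exceptions, Lemma 1 and Proposition 2 give $\mathbb P(\text{exception})\le\Upsilon^{O(k)}e^{-\sqrt\Delta}$. This proves (E3). ∎

## Appendix C. From Escapes to Gradient Training

We prove Proposition 1 using two known facts. Write $u_K$ for the $\gamma$-average of $u$ over a set $K$.

**Fact A** (Stein, 1970, Ch. III; Liskevich and Perelmuter, 1995). For $1<q\le2$, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^q$ on the sector $|\arg t|<\pi(1-1/q)$. Here $\pi$ is the usual constant.

**Fact B.** For an open convex set $K$ and a bounded smooth function $u$,
$$\int_K|u-u_K|\,d\gamma\le2\int_K|\nabla u|\,d\gamma.$$
This is the Gaussian $L^1$ Poincaré inequality (Pisier, 1986), transferred to $K$ by the contraction theorem of Caffarelli (2000).

Let $\mu$ be the law at time $t=sT=\eta$ of the diffusion
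$$d\theta=-\big(\theta+\beta\nabla\mathcal L(\theta)\big)\,dt+\sqrt2\,d\mathbf B,\qquad\theta(0)\sim\gamma,$$
where $\mathbf B$ is a Brownian motion. Steps 1–4 concern $\mu$, and Step 5 passes to (2). We use $N\le\Upsilon^2$ and $2\le\beta\le\Upsilon$. Every slot has at most $\Upsilon$ values.

**Step 1: Local stationarity.** The diffusion is reversible for the probability measure $\nu=Z^{-1}e^{-\beta\mathcal L}\gamma$, where $Z\le1$. Its initial density with respect to $\nu$ is $\rho_0=Ze^{\beta\mathcal L}$. The semigroup preserves upper and lower bounds, so the smooth function $u=\rho_t/Z$ satisfies
$$\mu=u\,e^{-\beta\mathcal L}\gamma,\qquad1\le u\le e^\beta,\qquad\mu\le e^\beta\gamma.\tag{6}$$

Choose $q$ with $1-1/q=1/\beta$. Then $\|\rho_0\|_q\le\|\rho_0\|_\infty^{1/\beta}\le e$. The sector in Fact A contains the open disc of radius $2t/\beta$ about $t$, so Cauchy's estimate gives $\|\partial_t\rho_t\|_{L^1(\nu)}\le e\beta/(2t)$. Therefore
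$$\int\frac{|\nabla\rho_t|^2}{\rho_t}\,d\nu=-\int(\log u)\,\partial_t\rho_t\,d\nu\le\frac{e\beta^2}{2t}.$$
By the Cauchy–Schwarz inequality,
$$G:=\int|\nabla u|\,e^{-\beta\mathcal L}\,d\gamma\le2\beta\eta^{-1/2}\le1.\tag{7}$$

**Step 2: Near ties are rare.** Put $\kappa=\eta^{-1/2}$. Let $\mathcal T$ be the set where two logits of some slot differ by at most $\kappa$. Then $\gamma(\mathcal T)\le N\Upsilon^2\kappa\le\frac12$. We claim that
$$\mu(\mathcal T)\le4N\Upsilon^3\kappa.\tag{8}$$

Fix a slot $j$, two of its values $a,b$, and the logits of all other slots. Then $\mathcal L=\sum_c\operatorname{SM}(\eta\theta_j)_c\,l_c$ for certain numbers $l_c$. Order the pair so that $l_a\le l_b$, and let $\mathbf e$ be the indicator vector of $\{c:l_c<l_a\}\cup\{a\}$. The derivative of $\mathcal L$ along $\mathbf e$ is $\eta$ times the covariance of $\mathbf e_c$ and $l_c$ under the softmax, so it is nonpositive.

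Let $\chi$ increase linearly from $0$ to $1$ on $[-\kappa,\kappa]$ and be constant on either side. Apply the identity $\int\partial_{\mathbf e}H\,d\gamma=\int\langle\mathbf e,\theta_j\rangle H\,d\gamma$, in the variable $\theta_j$, to
$$H=\chi(\theta_{j,a}-\theta_{j,b})\,u\,e^{-\beta\mathcal L}.$$
Discard the nonnegative term coming from $\partial_{\mathbf e}e^{-\beta\mathcal L}$, and integrate over the other slots. This gives
$$\frac{\mu(|\theta_{j,a}-\theta_{j,b}|\le\kappa)}{2\kappa}\le\sqrt\Upsilon\,\big(G+\mathbb E_\mu|\theta_j|\big).$$
By (6), $\mathbb E_\mu e^{|\theta_j|^2/4}\le e^\beta2^{\Upsilon/2}$. Jensen's inequality then gives $\mathbb E_\mu|\theta_j|^2\le6\Upsilon$, so the right side is at most $4\Upsilon$. Summing over slots and unordered pairs proves (8).

**Step 3: From logits to circuits.** Let $\mathcal C_\omega$ be the set where, in each slot, the logit chosen by $\omega$ exceeds all others by more than $\kappa$. These sets are disjoint and cover the complement of $\mathcal T$. By symmetry, $\pi(\omega)/2\le\gamma(\mathcal C_\omega)\le\pi(\omega)$. On $\mathcal C_\omega$,
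$$P_\theta(\omega)\ge1-N\Upsilon e^{-\sqrt\eta}\ge1-1/\eta,\tag{9}$$
and hence $|\mathcal L-L(\omega)|\le1/\beta$ there.

Put $U(\omega)=u_{\mathcal C_\omega}$ and $W(\omega)=\pi(\omega)e^{-\beta L(\omega)}$. It follows that
$$\mu(\mathcal C_\omega)\le e\,W(\omega)U(\omega),\qquad\sum_\omega W(\omega)U(\omega)\le2e.\tag{10}$$

Write $\omega\to\omega'$ if the two circuits differ in exactly one slot and $L(\omega')\le L(\omega)$. We claim that
$$\mathcal E:=\sum_{\omega\to\omega'}W(\omega)\,|U(\omega)-U(\omega')|\le8eN\Upsilon^3G.\tag{11}$$

Suppose slot $j$ changes from $a$ to $b$. Enlarge $\mathcal C_\omega$ and $\mathcal C_{\omega'}$ to convex sets $K$ and $K'$ by dropping the inequality between $\theta_{j,a}$ and $\theta_{j,b}$. Their intersection contains every $\theta\notin\mathcal T$ that ranks $a,b$ highest in slot $j$ and decodes to $\omega$ in the other slots. By symmetry, $\gamma(K\cap K')\ge\pi(\omega)/\Upsilon$.

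Compare the averages of $u$ successively over $\mathcal C_\omega$, $K$, $K\cap K'$, $K'$ and $\mathcal C_{\omega'}$. Four applications of Fact B give
$$|U(\omega)-U(\omega')|\le\frac{8\Upsilon}{\pi(\omega)}\int_{K\cup K'}|\nabla u|\,d\gamma.$$
On $K\cup K'$, the model samples $\omega$ or $\omega'$ with probability at least $1-1/\eta$. Thus $e^{-\beta L(\omega)}\le e\cdot e^{-\beta\mathcal L}$ there. Each $\theta$ lies in $K\cup K'$ for at most $N\Upsilon^2$ ordered pairs, since $\theta$ and $(j,a,b)$ determine the pair. This proves (11).

**Step 4: Following the escape.** Since $U\le e^\beta$, condition (E3) gives
$$\tfrac12\sum_{\omega\in I}W(\omega)U(\omega)\le e^\beta\tau+\mathbb E\big[\mathbf 1_{\rm success}\,e^{-\beta L(\omega_0)}U(\omega_0)\big].$$
Bound $U(\omega_0)$ by $U(\omega_R)+\sum_{i<R}|U(\omega_i)-U(\omega_{i+1})|$. By (E1), (E2) and (10), the expectation is at most $2eAe^{-\beta\varepsilon}+A^2\mathcal E$. Together with (7), (8), (10) and (11), this gives
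$$1-\mu\Big(\bigcup_{\omega\notin I}\mathcal C_\omega\Big)\le A^2\Upsilon^7\big(e^{-\beta\varepsilon}+e^\beta\tau+\eta^{-1/2}\big).\tag{12}$$

**Step 5: Discrete time and sampled gradients.** We have $|\nabla\log P_\theta|\le\eta\sqrt{2N}$ and $\|\nabla^2\log P_\theta\|\le\eta^2$, so $\|\nabla^2\mathcal L\|\le3N\eta^2$. Let $\zeta$ be $\beta$ times the error of the gradient estimate in (2). It has conditional mean zero. The number $\Lambda=\eta^2\Upsilon^4$ bounds $|\zeta|$, $\beta|\nabla\mathcal L|$, the dimension, and the Lipschitz constant of the drift.

First compare (2) with the chain that uses exact gradients. Let $\zeta'$ be an independent copy of $\zeta$. From a common point, the $\chi^2$ divergence between the two transition laws is
$$\mathbb E\exp\big(s\langle\zeta,\zeta'\rangle/2\big)-1\le s^2\Lambda^4,$$
because the linear term has mean zero and $s\Lambda^2\le1$. By the chain rule, the relative entropy between the two chains is at most $Ts^2\Lambda^4$.

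Next compare the exact-gradient chain with the diffusion. Each iterate is a centred Gaussian with covariance at most $2I$, plus a vector of norm at most $\Lambda$. Its drift therefore has second moment $O(\Lambda^2)$, and the mean squared displacement within one step is $O(s^2\Lambda^2+s\Lambda)$. Girsanov's theorem bounds the relative entropy of the interpolated chain with respect to the diffusion by
$$t\Lambda^2\cdot O(s^2\Lambda^2+s\Lambda)=O(Ts^2\Lambda^4).$$

Since $Ts^2=\eta^{-10}$, Pinsker's inequality and the triangle inequality give
$$\operatorname{TV}\big(\operatorname{Law}(\theta^T),\mu\big)=O(\Upsilon^8/\eta)\le\eta^{-1/2}.\tag{13}$$

Part (a) follows from (9), (12) and (13). Part (b) follows from (6) and (13), because decoding maps $\gamma$ to $\pi$. ∎

## Appendix D. Proofs of the Main Results

**Proof of Theorem 1.** Apply Proposition 1(a) to the escape in Proposition 3(b). Since $\beta=\sqrt\Delta/2$, the failure probability is at most
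$$\Upsilon^{O(1)}\big(e^{-\sqrt\Delta/(2m)}+e^{-\sqrt\Delta/2}+\Upsilon^{-p/2}\big).$$
We have $\log\Upsilon\le\Delta^{1/4}$, $\Delta\ge(mB/\delta)^C$ and $p\ge C$. For large $C$, this bound and $1/\eta$ are both at most $\delta$. ∎

**Proof of Theorem 2.** Let $Q=\lceil KkB/(\varepsilon\delta)\rceil\ge2$. Then $B\Delta=O(C^4Q^5)$ and $\Upsilon=Q^C$. For large $C$, condition (3) holds and $k<\Delta-1$.

Let $f^\star$ minimize $\operatorname{err}$ over $\mathcal H_{K,k}$, and fix its partition. For a function $f$ and a cell $c$, let $f_c$ equal $f^\star$ on $c$ and $f$ elsewhere. Since $f^\star$ is constant on $c$, we have $f_c=g(f,\mathbf 1_c)$ for some gate $g$. Since the cells partition the cube,
$$\sum_c\big(L(f)-L(f_c)\big)=L(f)-L(f^\star).$$
Thus every circuit with $L(\omega)>L(f^\star)+\varepsilon/3$ belongs to the set $I$ of Proposition 3(a), taken with improvement $\varepsilon/(3K)$.

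By Proposition 1(a), for every training set we have
$$L(\hat\omega)\le L(f^\star)+\varepsilon/3\qquad\text{and}\qquad P_{\theta^T}(\hat\omega)\ge1-\delta,$$
except with probability
$$\Upsilon^{O(k)}\big(e^{-\beta\varepsilon/(3K)}+e^{-\beta}+\Upsilon^{-Ck/2}\big)\le\delta/2.$$

Let $J$ be the set of circuits with $\operatorname{err}(f_\omega)>L(\omega)+\varepsilon/3$. By Hoeffding's inequality, the expectation of $\pi(J)$ over the training set is at most $e^{-2m\varepsilon^2/9}$. The same bound holds for the probability that $L(f^\star)>\operatorname{err}(f^\star)+\varepsilon/3$. By Proposition 1(b), the probability that this happens or that $\hat\omega\in J$ is at most
$$(e^\beta+1)\,e^{-2m\varepsilon^2/9}+\eta^{-1/2}\le\delta/2.$$
Outside these events, $\operatorname{err}(f_{\hat\omega})\le\operatorname{err}(f^\star)+\varepsilon$. ∎

## Appendix E. Additional Related Work

**Learning circuits by local updates.** Malach and Shalev-Shwartz (2019) analyse layerwise gradient descent on tree-structured circuits under a local correlation assumption. In genetic programming, the usefulness of function-preserving mutations was observed experimentally by Vassilev and Miller (2000). Runtime analyses in that field treat particular targets, such as conjunctions (Doerr et al., 2023; Dang et al., 2026).

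**Langevin dynamics without mixing.** General optimization bounds for Langevin dynamics depend on a spectral gap that can be exponentially small (Raginsky et al., 2017). Balasubramanian et al. (2022) use small Fisher information as a substitute for mixing. Liu et al. (2024) develop the principle that properties holding at equilibrium for local reasons also hold at locally stationary distributions. Proposition 1(a) follows that principle. The density bound (6), and its use for generalization, are due to Harel et al. (2025). The discretization argument follows Dalalyan (2017), and the absorption of sampling noise into the injected noise appears in Das et al. (2023).

**Random Boolean networks and paths.** The recursion for separated pairs is that of Derrida and Pomeau (1986) for critical random networks, and the recursion for frozen nodes goes back to Flyvbjerg (1988). Escapes are a variant of the canonical paths of Jerrum and Sinclair (1989). Improving a predictor one region at a time, as in the proof of Theorem 2, is the idea behind the algorithms of Tosh and Hsu (2022) and Globus-Harris et al. (2022). Those algorithms enlarge the predictor at each correction. Here the corrections take place inside a fixed circuit, which is what makes Lemma 4 necessary.
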